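\documentclass[10pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\usepackage[T1]{fontenc}
\usepackage[colorlinks,linkcolor=blue,citecolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\COM}{\texttt{FedCOM}}
\newcommand{\GATE}{\texttt{FedCOMGATE}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf Compressed Federated Learning:\\ A Short Proof from One Descent Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Federated methods save communication by taking local steps and by compressing their messages. Haddadpour, Kamani, Mokhtari and Mahdavi gave six guarantees for methods that do both, covering homogeneous and heterogeneous data and nonconvex, Polyak--\L{}ojasiewicz and convex objectives. We derive all six, with the original algorithms and stepsizes, from one descent inequality that rests on three short lemmas. The main observation is that the compression noise entering the tracking variables is already bounded by the length of the server's step. For convex objectives the proof needs no regularization and saves a logarithmic factor. One of the original bounds hides a dependence on the compression variance per client; we make this dependence explicit and show that it is necessary.
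\end{abstract}

\section{Introduction}

The communication cost of federated learning can be lowered by synchronizing less often~\cite{mcmahan,stich} and by sending shorter messages~\cite{qsgd,fedpaq}. Haddadpour, Kamani, Mokhtari and Mahdavi~\cite{hkmm} combine the two approaches in the algorithm \COM, for homogeneous data, and add gradient tracking in \GATE, for heterogeneous data. Their main result, Theorems~5.1 and~5.2 of~\cite{hkmm}, bounds the number $R$ of rounds and the number $\tau$ of local steps for three classes of objectives (Table~\ref{tab}). Their proof develops the two algorithms separately, through thirteen lemmas. Much of it is spent bounding the local paths of one round by those of the round before.

We show that paths from different rounds need not be compared. Apart from the objective gap, only one number has to be carried from round to round, namely the tracking error. It is zero for \COM. For \GATE\ it is bounded by one triangle inequality, because the update discards the old tracking variable and the new compression noise is, in mean square, at most $\sqrt m$ times the length of the averaged message. The resulting descent inequality applies to both algorithms and to every round, including the first.

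\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{llccc}
\toprule
Algorithm & Reference & Nonconvex & PL/strongly convex & Convex\\
\midrule
\COM & \cite{hkmm} & $\frac1\epsilon{}^{\dagger},\ \frac{q+1}{m\epsilon}$ & $K\kappa\log\frac1\epsilon,\ \frac{q+1}{mK\epsilon}$ & $\frac K\epsilon\log\frac1\epsilon,\ \frac{(q+1)^2}{mK^2\epsilon^2}$\\
$K=1+q/m$ & Theorem~\ref{thm:hom} & $\frac K\epsilon,\ \frac{q+1}{mK\epsilon}$ & $K\kappa\log\frac1\epsilon,\ \frac{q+1}{mK\epsilon}$ & $\frac K\epsilon,\ \frac{q+1}{mK\epsilon^2}$\\
\midrule
\GATE & \cite{hkmm} & $\frac K\epsilon,\ \frac1{m\epsilon}$ & $K\kappa\log\frac1\epsilon,\ \frac1{m\epsilon}$ & $\frac K\epsilon\log\frac1\epsilon,\ \frac1{m\epsilon^2}$\\
$K=1+q$ & Theorem~\ref{thm:het} & $\frac K\epsilon,\ \frac1{m\epsilon}$ & $K\kappa\log\frac1\epsilon,\ \frac1{m\epsilon}$ & $\frac K\epsilon,\ \frac1{m\epsilon^2}$\\
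\bottomrule
\end{tabular}
\caption{Orders of $R$ and $\tau$ for accuracy $\epsilon$, with $m$ clients, compression variance $q$ and condition number $\kappa$. $^\dagger$The constant in this entry must grow like $K$; see Remark~\ref{rem:K}.}
\label{tab}
\end{table}

\noindent\textbf{Contributions.}
\begin{itemize}
\item \emph{One proof for both settings.} Three lemmas about a single round give Proposition~\ref{prop}, and all six guarantees follow from it. No convergence result is quoted from elsewhere.
\item \emph{No auxiliary problem.} The convex proofs in~\cite{hkmm} run the algorithms on a regularized objective, and the heterogeneous PL proof uses strong convexity of the local losses. We bound the last iterate of the unmodified algorithms, and assume convexity or the PL condition only for the average loss.
\end{itemize}

\section{Problem Setup}

A server and $m$ clients minimize
\[
f(w)=\frac1m\sum_{j=1}^m f_j(w),\qquad w\in\mathbb{R}^d,
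\]
starting from a given point $w^{(0)}$. Client $j$ can sample stochastic gradients of $f_j$. In the \emph{homogeneous} setting $f_j=f$ for all $j$. In the \emph{heterogeneous} setting the $f_j$ may differ arbitrarily.

\section{Compressed Local SGD}

The algorithm \COM~\cite[Algorithm~1]{hkmm} has a local stepsize $\eta$, a global stepsize $\gamma$ and a random compressor $Q$. In round $r$, client $j$ sets $w_j^{(0,r)}=w^{(r)}$ and computes
\begin{equation}\label{eq:local}
w_j^{(c+1,r)}=w_j^{(c,r)}-\eta\big(\tilde g_j^{(c,r)}-\delta_j^{(r)}\big),\qquad c=0,\dots,\tau-1,
\end{equation}
where $\tilde g_j^{(c,r)}$ is a stochastic gradient of $f_j$ at $w_j^{(c,r)}$. In \COM\ the correction $\delta_j^{(r)}$ is zero. The messages and the server update are
\begin{equation}\label{eq:server}
\Delta_j^{(r)}=Q\Big(\frac{w^{(r)}-w_j^{(\tau,r)}}{\eta}\Big),\qquad
\Delta^{(r)}=\frac1m\sum_{j=1}^m\Delta_j^{(r)},\qquad
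w^{(r+1)}=w^{(r)}-\eta\gamma\Delta^{(r)}.
\end{equation}

\section{Adding Local Gradient Tracking}

The algorithm \GATE~\cite[Algorithm~2]{hkmm} also follows \eqref{eq:local} and \eqref{eq:server}, with corrections
\begin{equation}\label{eq:delta}
\delta_j^{(0)}=0,\qquad \delta_j^{(r+1)}=\delta_j^{(r)}+\frac1\tau\big(\Delta_j^{(r)}-\Delta^{(r)}\big).
\end{equation}
In both algorithms $\sum_j\delta_j^{(r)}=0$ for every $r$.

\paragraph{Comparison with SCAFFOLD~\cite{scaffold} and VRL-SGD~\cite{vrl}.}
Without compression, \eqref{eq:delta} is the update of VRL-SGD, and it is known from~\cite{vrl,hkmm} that the old correction cancels from it. The plan of combining a descent estimate, a drift estimate and a bound on the control variates in a potential function comes from the analysis of SCAFFOLD. So does the use of a global stepsize of order $\sqrt m$. We follow that plan. Our additions are the treatment of compression noise in Lemma~\ref{lem:track} and an arrangement in which one inequality covers all cases.

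\paragraph{Comparison with~\cite{hkmm} and SCALLION~\cite{scallion}.}
The update \eqref{eq:delta} feeds compression noise into the next round. The drift calculation in~\cite[Appendix~F]{hkmm} replaces the correction by its mean over the compression, so this noise does not appear there. SCALLION is a different algorithm, which stabilizes its control variates by a damping parameter and does not need Assumption~\ref{as:G} below. We keep \eqref{eq:delta} as it is and bound the noise directly.

\section{Convergence Analysis}

The assumptions are those of~\cite{hkmm}. Each stochastic gradient and each call of $Q$ uses fresh independent randomness, as in the proof of Lemma~D.1 there.

\begin{assumption}[Smoothness]\label{as:L}
Each $\nabla f_j$ is $L$-Lipschitz, and $f$ has a minimizer $w^*$, with value $f^*$.
\end{assumption}

\begin{assumption}[Compression]\label{as:Q}
For all $x$, $\E Q(x)=x$ and $\E\|Q(x)-x\|^2\le q\|x\|^2$.
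\end{assumption}

\begin{assumption}[Bounded variance]\label{as:var}
A stochastic gradient $\tilde g_j$ of $f_j$ at any point $w$ satisfies $\E\tilde g_j=\nabla f_j(w)$ and $\E\|\tilde g_j-\nabla f_j(w)\|^2\le\sigma^2$.
\end{assumption}

The function $f$ satisfies the Polyak--\L{}ojasiewicz (PL) condition with constant $\mu\in(0,L]$ if $\|\nabla f\|^2\ge2\mu(f-f^*)$ everywhere. This includes $\mu$-strongly convex functions~\cite{karimi}. We write $\kappa=L/\mu$.

The complexity statements concern all sufficiently small $\epsilon$; bounds for finite $R$ and $\tau$ are given in \eqref{eq:ncvx}, \eqref{eq:pl} and \eqref{eq:cvx}. The constants in $O(\cdot)$ do not depend on $m$, $q$ or $\gamma$. They depend only on $L,\sigma,\mu$ and the initial quantities $f(w^{(0)})-f^*$, $\|w^{(0)}-w^*\|$ and
\[
\zeta^2=\frac1m\sum_{j=1}^m\|\nabla f_j(w^{(0)})-\nabla f(w^{(0)})\|^2 .
\]
The last quantity replaces the initial gaps and distances to the local minimizers that enter the constants of~\cite{hkmm}.

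\subsection{\COM\ with homogeneous data}

\begin{theorem}\label{thm:hom}
Run \COM\ in the homogeneous setting under Assumptions~\ref{as:L}--\ref{as:var}. Let $K=1+q/m$ and $\gamma\ge\sqrt m$.
\begin{itemize}
\item \textbf{Nonconvex:} For $\eta=\frac1{L\gamma}\sqrt{\frac m{R\tau(q+1)}}$, we have $\frac1R\sum_{r<R}\E\|\nabla f(w^{(r)})\|^2\le\epsilon$ with $R=O(\frac K\epsilon)$ and $\tau=O(\frac{q+1}{mK\epsilon})$.
\item \textbf{Strongly convex or PL:} For $\eta=\frac1{2LK\tau\gamma}$, we have $\E f(w^{(R)})-f^*\le\epsilon$ with $R=O(K\kappa\log\frac1\epsilon)$ and $\tau=O(\frac{q+1}{mK\epsilon})$.
\item \textbf{Convex:} For $\eta=\frac1{2LK\tau\gamma}$, we have $\E f(w^{(R)})-f^*\le\epsilon$ with $R=O(\frac{LK}\epsilon)$ and $\tau=O(\frac{q+1}{mK\epsilon^2})$.
\end{itemize}
\end{theorem}

The range of $\gamma$ contains the range $\gamma\ge m$ of~\cite{hkmm}. Since $1\le K\le q+1$, each bound on $\tau$ is at most the one stated there.

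\begin{remark}\label{rem:K}
The nonconvex round count is printed in~\cite{hkmm} as $O(1/\epsilon)$. Theorem~\ref{thm:hom} gives this if $q=O(m)$, or if the constant may depend on $q/m$. With a constant independent of $q/m$ the claim is false: Appendix~\ref{app:lower} gives an instance that needs $R\ge K(1/\epsilon-1)$ for every choice of $\eta,\gamma,\tau$. The factor $K$ is also present in the entry for \COM\ in~\cite[Table~1]{scallion}.
\end{remark}

\subsection{\GATE\ with heterogeneous data}

The heterogeneous result uses one more hypothesis, Assumption~5 of~\cite{hkmm}.

\begin{assumption}\label{as:G}
There is $G_q\ge0$ such that $\E\|\frac1m\sum_jQ(x_j)\|^2-\E\|Q(\frac1m\sum_jx_j)\|^2\le G_q$ for all $x_1,\dots,x_m$.
\end{assumption}

\begin{theorem}\label{thm:het}
Run \GATE\ under Assumptions~\ref{as:L}--\ref{as:G}, and let $K=1+q$.
\begin{itemize}
\item \textbf{Nonconvex:} For $\eta=\frac1{L\gamma}\sqrt{\frac m{R\tau(q+1)}}$ and $\gamma\ge\sqrt m$, we have $\frac1R\sum_{r<R}\E\|\nabla f(w^{(r)})\|^2\le\epsilon$ with $R=O(\frac K\epsilon)$ and $\tau=O(\frac1{m\epsilon})$.
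\item \textbf{Strongly convex or PL:} For $\eta=\frac1{2LK\tau\gamma}$ and $\gamma\ge\sqrt{m\tau}$, we have $\E f(w^{(R)})-f^*\le\epsilon$ with $R=O(K\kappa\log\frac1\epsilon)$ and $\tau=O(\frac1{m\epsilon})$. The same holds with $K=1+q/m$.
\item \textbf{Convex:} For $\eta=\frac1{2LK\tau\gamma}$ and $\gamma\ge\sqrt{m\tau}$, we have $\E f(w^{(R)})-f^*\le\epsilon$ with $R=O(\frac{LK}\epsilon)$ and $\tau=O(\frac1{m\epsilon^2})$.
\end{itemize}
\end{theorem}

\begin{remark}
In the PL case, the stepsize in~\cite[Theorem~5.2]{hkmm} has $K=1+q/m$, while the one in its proof has $K=1+q$. We cover both. Assumption~\ref{as:G} is restrictive when imposed on all inputs; compare~\cite[Section~4]{scallion}. For $K=1+q$ we use it only in expectation and only for the vectors that the algorithm actually compresses, which is where it is measured in~\cite{hkmm}.
\end{remark}

\section{Conclusion}

The guarantees for \COM\ and \GATE\ follow from one descent inequality for the objective gap plus a multiple of the tracking error. The quantitative assumptions on the compressor enter only through the second moment of the server's step. That same second moment then controls the effect of compression on tracking.

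\appendix
\bigskip
\begin{center}{\bf\LARGE Appendix}\end{center}

Appendix~\ref{app:rw} discusses further literature and Appendix~\ref{app:not} fixes notation. Appendix~\ref{app:main} proves Theorems~\ref{thm:hom} and~\ref{thm:het} together. Appendix~\ref{app:lower} contains the example for Remark~\ref{rem:K}.

\section{Further Related Work}\label{app:rw}

\paragraph{Local steps with tracking.}
Alghunaim~\cite{led} sharpens the analysis of VRL-SGD and of uncompressed \GATE\ by relating them to exact diffusion. Huang, Pu and Johansson~\cite{hpj} treat the same type of correction for composite nonconvex and PL problems, with a Lyapunov argument over blocks of rounds. SCAFFOLD has recently been analyzed under Hessian similarity~\cite{tov} and under averaged strong convexity~\cite{dai}. These results concern uncompressed messages.

\paragraph{Local steps with compression.}
\COM\ extends FedPAQ~\cite{fedpaq} by a global stepsize. Hegde, de Veciana and Mokhtari~\cite{hegde} extend it further to compression levels that vary over clients and rounds. He, Huang and Yuan~\cite{he} give general lower bounds for independent unbiased compressors. Apart from~\cite{hkmm}, we know of no earlier argument for all six statements considered here.

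\section{Definitions and Notation}\label{app:not}

\paragraph{One norm.}
For families $x=(x_1,\dots,x_m)$ and $y=(y_1,\dots,y_m)$ of square-integrable random vectors, put
\[
\ip xy=\frac1m\sum_j\E[x_j^\top y_j],\qquad |x|=\ip xx^{1/2},\qquad \bar x=\frac1m\sum_jx_j .
\]
Expectations are over the whole run. All iterates are square-integrable, by induction and Assumptions~\ref{as:L}--\ref{as:var}. We identify a single random vector with the family that repeats it $m$ times. The map $x\mapsto\bar x$ is the orthogonal projection onto such families.

\paragraph{One round.}
Fix a round and drop the index $r$. Write $w=w^{(r)}$ and $w_j^c=w_j^{(c,r)}$, and mark quantities of the next round by $+$. Let $\xi_j^c=\tilde g_j^{(c,r)}-\nabla f_j(w_j^c)$, and define
\[
g=\nabla f(w),\qquad a_j=\nabla f_j(w)-\delta_j,\qquad
b_j=\frac1\tau\sum_{c<\tau}\big(\nabla f_j(w_j^c)-\nabla f_j(w)\big),\qquad n_j=\frac1\tau\sum_{c<\tau}\xi_j^c .
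\]
We have $\bar a=g$, and for \COM\ even $a=g$. With $h=\eta\gamma\tau$, the updates \eqref{eq:local} and \eqref{eq:server} read
\begin{equation}\label{eq:round}
u_j:=\frac{w-w_j^\tau}{\eta\tau}=a_j+b_j+n_j,\qquad
v_j:=\frac{Q(\tau u_j)}\tau=u_j+z_j,\qquad w^+=w-h\bar v,
\end{equation}
which defines the compression error $z_j$.

Let $s=\sigma/\sqrt\tau$. The $\xi_j^c$ are martingale differences and hence pairwise orthogonal. Given all local computations, the $z_j$ are independent and centered. Therefore
\begin{gather}
\Big|\sum_{i<c}\xi^i\Big|\le\sqrt c\,\sigma,\qquad |n|\le s,\qquad |\bar n|\le s/\sqrt m,\label{eq:noise}\\
|\bar v|^2=|\bar u|^2+|z|^2/m,\label{eq:pyth}\\
\ip{\bar v}y=\ip{g+\bar b}y=\ip{g+b}y\quad\text{for a single vector $y$ known at the start of the round.}\label{eq:mean}
\end{gather}

\paragraph{Parameters.}
Let $K\in\{1+q/m,\,1+q\}$ be as in the statement being proved. Put $(\nu,G)=(\frac{q+1}K,0)$ for \COM\ and $(\nu,G)=(1,G_q)$ for \GATE, and
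\[
N=\frac{\nu\sigma^2}{m\tau}+\frac G{\tau^2},\qquad \lambda=L\eta\tau,\qquad \theta=mK\lambda^2\le\frac m{\gamma^2}(LhK)^2 .
\]
Since $\nu\ge1$, we have $s^2\le mN$. We assume throughout, and verify for each choice of parameters, that
\begin{equation}\label{eq:cond}
LhK\le\tfrac12,\qquad \theta\le\tfrac14\ \text{ for \COM},\qquad \theta\le\tfrac1{600}\ \text{ for \GATE}.
\end{equation}
The objective gap, the scaled tracking error and the local drift are
\[
F=\E f(w)-f^*,\qquad T=\frac{|a-g|^2}{25mK},\qquad B^2=\frac{L^2}\tau\sum_{c<\tau}|w^c-w|^2 .
\]
Smoothness and Jensen's inequality give $|b|\le B$. We abbreviate $W^2=|g|^2+B^2+N$.

\section{Results for Both Settings}\label{app:main}

We begin with three lemmas, on the local steps, the server step and the tracking update.

\begin{lemma}\label{lem:drift}
$B^2\le2\theta\,(|g|^2+25T+6N)$.
\end{lemma}

\begin{proof}
Let $D_c=L|w^c-w|$. The $i$th local direction is $a_j+(\nabla f_j(w_j^i)-\nabla f_j(w))+\xi_j^i$. The triangle inequality and \eqref{eq:noise} give, for $c\le\tau$,
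\[
D_c\le\lambda\Big(\frac c\tau|a|+\frac1\tau\sum_{i<c}D_i+s\Big).
\]
Since $\lambda\le\sqrt\theta\le\frac12$, induction on $c$ yields $D_c\le2\lambda(\frac c\tau|a|+s)\le|a|+s$. Square the first of these bounds using $(x+y)^2\le\frac32x^2+3y^2$, and average using $\sum_{c<\tau}c^2\le\tau^3/3$. This gives $B^2\le2\lambda^2(|a|^2+6s^2)$. Now substitute $|a|^2=|g|^2+25mKT$, $s^2\le mN$ and $\lambda^2=\theta/(mK)$.
\end{proof}

\begin{lemma}\label{lem:step}
$|\bar v|^2\le4KW^2$ and $F^+\le F-\frac h2(|g|^2-B^2-N)$.
\end{lemma}

\begin{proof}
Let $p=g+b$ for \COM\ and $p=g+\bar b$ for \GATE. In both cases $|p-g|\le B$, and $|\bar u|^2\le2|p|^2+2s^2/m$ by \eqref{eq:noise}. We claim that
\begin{equation}\label{eq:second}
|\bar v|^2\le2K(|p|^2+N).
\end{equation}
For \COM\ we have $u=p+n$, so $|z|^2\le q|u|^2\le2q(|p|^2+s^2)$, and \eqref{eq:pyth} gives the claim. For \GATE\ with $K=1+q$, Assumptions~\ref{as:G} and~\ref{as:Q} at $x_j=\tau u_j$ give $|\bar v|^2\le K|\bar u|^2+G_q/\tau^2$, which suffices.

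It remains to treat \GATE\ with $K=1+q/m$ and $m\ge2$, which is needed only for the second PL stepsize. Since $Q(0)=0$, Assumption~\ref{as:G} says that $m^{-2}\sum_j\E\|Q(x_j)-x_j\|^2\le G_q$ whenever $\sum_jx_j=0$. Any tuple can be given sum zero by changing only its first entry, or only its second. Adding the two resulting inequalities gives the bound $2G_q$ for every tuple. By \eqref{eq:pyth}, $|\bar v|^2\le|\bar u|^2+2G_q/\tau^2$, and \eqref{eq:second} holds again.

The first assertion now follows from $|p|^2\le2|g|^2+2B^2$. For the second, use smoothness, \eqref{eq:mean}, \eqref{eq:second} and $LhK\le\frac12$:
\[
F^+-F\le-h\ip gp+\frac{Lh^2}2|\bar v|^2\le-h\ip gp+\frac h2(|p|^2+N)=\frac h2\big(|p-g|^2-|g|^2+N\big).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:track}
$T^+\le W^2$.
\end{lemma}

\begin{proof}
For \COM, $T^+=0$. For \GATE, \eqref{eq:delta} and \eqref{eq:round} give $\delta_j^+=\delta_j+v_j-\bar v=\nabla f_j(w)+b_j+n_j+z_j-\bar v$. Thus
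\[
a_j^+-\bar v=\nabla f_j(w^+)-\nabla f_j(w)-b_j-n_j-z_j .
\]
By \eqref{eq:pyth}, $|z|\le\sqrt m\,|\bar v|$. Since $g^+$ is the orthogonal projection of $a^+$ onto single vectors,
\[
|a^+-g^+|\le|a^+-\bar v|\le(Lh+\sqrt m)|\bar v|+B+s\le5\sqrt{mK}\,W .
\]
The last step uses $Lh\le\frac12$, $|\bar v|\le2\sqrt K\,W$, $B\le W$ and $s\le\sqrt m\,W$.
\end{proof}

Restore the round index as a subscript, and put
\[
\Phi_r=F_r+\frac h{10}T_r,\qquad H_r=|g_r|^2+T_r .
\]
Note that $\Phi_0\le\Phi^\circ:=f(w^{(0)})-f^*+\zeta^2/L$.

\begin{proposition}[Descent inequality]\label{prop}
Under \eqref{eq:cond}, both algorithms satisfy, for every $r\ge0$,
\begin{equation}\label{eq:main}
\Phi_{r+1}\le\Phi_r-\frac h{20}H_r+3hN .
\end{equation}
\end{proposition}

\begin{proof}
We have $\theta\le\frac14$, and either $T=0$ or $\theta\le\frac1{600}$. So Lemma~\ref{lem:drift} gives
\begin{equation}\label{eq:B}
B^2\le\tfrac12|g|^2+\tfrac1{12}T+3N .
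\end{equation}
By Lemmas~\ref{lem:step} and~\ref{lem:track}, and then \eqref{eq:B},
\[
\Phi^+\le F+h\big(-\tfrac25|g|^2+\tfrac35B^2+\tfrac35N\big)\le F+h\big(-\tfrac1{10}|g|^2+\tfrac1{20}T+\tfrac{12}5N\big).
\]
Substitute $F=\Phi-hT/10$.
\end{proof}

\subsection{The nonconvex setting}

Summing \eqref{eq:main} and using $\Phi_R\ge0$ gives
\begin{equation}\label{eq:ncvx}
\frac1R\sum_{r<R}\E\|\nabla f(w^{(r)})\|^2\le\frac1R\sum_{r<R}H_r\le\frac{20\Phi^\circ}{hR}+60N .
\end{equation}

\paragraph{Choice of parameters.}
Here $\nu=(q+1)/K$ in both theorems. Take $\tau=\lceil C\nu/(m\epsilon)\rceil$ and $R=\lceil625K^2m\tau/(q+1)\rceil=O(K/\epsilon)$. The prescribed $\eta$ gives $Lh=\sqrt{m\tau/(R(q+1))}\le1/(25K)$. Hence $\theta\le1/625$, and \eqref{eq:cond} holds. Also $LhR\ge25Km\tau/(q+1)\ge25C/\epsilon$. So \eqref{eq:ncvx} is at most $(L\Phi^\circ+60\sigma^2)\epsilon/C+o(\epsilon)$. Any constant $C>L\Phi^\circ+60\sigma^2$ proves the first item of both theorems.\qed

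\subsection{The PL/strongly convex setting}

Since $\mu h\le1$, the PL condition gives $H_r\ge2\mu F_r+T_r\ge2\mu\Phi_r$. Then \eqref{eq:main} gives $\Phi_{r+1}\le(1-\mu h/10)\Phi_r+3hN$, so
\begin{equation}\label{eq:pl}
\E f(w^{(R)})-f^*\le e^{-\mu hR/10}\,\Phi^\circ+\frac{30N}\mu .
\end{equation}

\paragraph{Choice of parameters.}
Now $h=1/(2LK)$. For \COM, $\gamma\ge\sqrt m$ gives $\theta\le1/4$. For \GATE, $\gamma\ge\sqrt{m\tau}$ gives $\theta\le1/(4\tau)$. So \eqref{eq:cond} holds once $\tau\ge150$. Take $R=\lceil40K\kappa\log(1/\epsilon)\rceil$ and $\tau=\lceil C\nu/(m\epsilon)\rceil$. Then \eqref{eq:pl} is at most $30\sigma^2\epsilon/(\mu C)+o(\epsilon)$. Any constant $C>30\sigma^2/\mu$ proves the second item of both theorems.\qed

\subsection{The general convex setting}

Let $f$ be convex, and for \GATE\ assume also that $\theta LhR\le1$. Put $\rho_r=|w^{(r)}-w^*|$ and
\[
S:=\rho_0^2+\frac{108h}L\sum_{r<R}(H_r+N)\le\rho_0^2+\frac{108}L(20\Phi^\circ+61hRN),
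\]
where the inequality is \eqref{eq:ncvx}. We show that for every integer $1\le k\le R$,
\begin{equation}\label{eq:cvx}
\E f(w^{(R)})-f^*\le\frac{2S}{hk}+3hkN .
\end{equation}

\begin{proof}
We first check that in each round
\begin{equation}\label{eq:angle}
\ip{g+b}{w-w^*}\ge F-\frac{\rho^2}{4hR}-\frac{50}L(H+N).
\end{equation}
For \COM\ we use a standard consequence of convexity and smoothness, employed in the same way in~\cite{scaffold}:
\[
\nabla f(y)^\top(w-w^*)=\nabla f(y)^\top(w-y)+\nabla f(y)^\top(y-w^*)\ge f(w)-f^*-\tfrac L2\|w-y\|^2 .
\]
Averaging over $y=w_j^c$ bounds the left side of \eqref{eq:angle} below by $F-B^2/(2L)$. For \GATE, convexity and Cauchy--Schwarz bound it below by $F-\rho B\ge F-\rho^2/(4hR)-hRB^2$. In both cases \eqref{eq:angle} follows, since $B^2\le50\theta(H+N)$ by Lemma~\ref{lem:drift}.

Lemma~\ref{lem:step} and \eqref{eq:B} give $h^2|\bar v|^2\le\frac{2h}LW^2\le\frac{8h}L(H+N)$. Expanding $|w-h\bar v-w^*|^2$ with \eqref{eq:mean} and \eqref{eq:angle}, we get
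\[
\rho_{r+1}^2+2hF_r\le\rho_r^2+\frac{\rho_r^2}{2R}+\frac{108h}L(H_r+N).
\]
Let $M=\max_{r\le R}\rho_r^2$. Summing gives $\rho_t^2+2h\sum_{r<t}F_r\le S+M/2$ for every $t\le R$. Hence $M\le2S$, and then $h\sum_{r<R}F_r\le S$. The definition of $S$ also gives $\frac{h^2}{10}\sum_{r<R}T_r\le S$. Thus $\sum_{r<R}\Phi_r\le2S/h$.

Finally, \eqref{eq:main} gives $F_R\le\Phi_R\le\Phi_r+3hkN$ for $R-k\le r<R$. Averaging over these $r$ proves \eqref{eq:cvx}. This last step is a simple form of the comparison with suffix averages in~\cite{sz}.
\end{proof}

\paragraph{Choice of parameters.}
Again $h=1/(2LK)$. Take $k=\lceil C_1LK/\epsilon\rceil$, any $\tau\ge C_2\nu/(m\epsilon^2)$, and any $R$ with $k\le R\le k\log(1/\epsilon)$. Condition \eqref{eq:cond} holds for small $\epsilon$, as in the PL case. As $\epsilon\to0$ we have $hRN\to0$, and for \GATE\ also $\theta LhR\le LhR/(4\tau)\to0$. So for small $\epsilon$, \eqref{eq:cvx} applies with $S\le S^\circ:=\rho_0^2+2160\Phi^\circ/L+1$ and $C_1/(2\epsilon)\le hk\le C_1/\epsilon$. It gives
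\[
\E f(w^{(R)})-f^*\le\Big(\frac{4S^\circ}{C_1}+\frac{3C_1\sigma^2}{C_2}\Big)\epsilon+o(\epsilon).
\]
Choose $C_1=8S^\circ$ and $C_2>6C_1\sigma^2$. The smallest admissible $R$ and $\tau$ prove the third item of both theorems. The larger orders stated in~\cite{hkmm} are admissible as well.\qed

\section{Deferred Proof of Remark~\ref{rem:K}}\label{app:lower}

Let $d=1$, $f_j(w)=w^2/2$, $\sigma=0$ and $w^{(0)}=1$. Let $Q(x)=\chi x$, where $\chi=q+1$ with probability $1/(q+1)$ and $\chi=0$ otherwise. Then $\chi$ has mean $1$ and variance $q$, so Assumptions~\ref{as:L}--\ref{as:var} hold. A round of \COM\ is $w^+=(1-\alpha\bar\chi)w$, where $\alpha=\gamma(1-(1-\eta)^\tau)$ and $\bar\chi$ is the average of $m$ fresh copies of $\chi$. With $K=1+q/m$,
\[
\E(1-\alpha\bar\chi)^2=1-2\alpha+K\alpha^2\ge1-1/K .
\]
Using $(1-1/K)^R\le e^{-R/K}\le K/(K+R)$, we obtain
\[
\frac1R\sum_{r<R}\E\|\nabla f(w^{(r)})\|^2\ge\frac KR\Big(1-\big(1-\tfrac1K\big)^R\Big)\ge\frac K{K+R}.
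\]
The left side can therefore be at most $\epsilon$ only if $R\ge K(1/\epsilon-1)$.\qed

\end{document}
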